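\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,enumitem,geometry,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\W}{\mathcal W}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Eb}{\mathbb E}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Saturation and Conditioning of Random tanh Features]{Saturation and Conditioning of Random tanh Features in Multiple Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to constants in the exponent, the best accuracy that the random feature method (RFM) with $\tanh$ activation can reach. We first prove that $N$ features drawn uniformly from a box saturate. With high probability, a given nonzero target cannot be approximated below relative error $\exp(-CN^{1/d})$, however smooth it is. Second, we allow the hidden weights to have arbitrary scales $r_j\le1$. The exponent then becomes the potential $\W=N^{1/d}+\int_0^1\#\{j:r_j\le\rho\}^{1/d}\,\mathrm d\rho/\rho$, and polynomial targets attain it unless a few extreme scales dominate $\W$. In particular, a fixed scale distribution $\nu$ gives super-exponential convergence for a nonzero entire target if and only if $\int_0^1\nu((0,\rho])^{1/d}\,\mathrm d\rho/\rho=\infty$. Finally, the logarithm of the condition number of the collocation matrix has the same order $\W$, so the digits that can be gained are comparable to the digits lost. The main tool is a bound on the smallest singular value of independent random vectors that has no logarithmic loss.
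\end{abstract}

\maketitle

\section{Introduction}

The random feature method (RFM) solves a partial differential equation in the span of randomly drawn neurons \cite{CCEY,DongLi}. Only the output weights are computed. The method is very accurate on smooth problems, and its matrices are very badly conditioned.

Ming and Yu \cite{MY} analyzed both effects in dimension $d$. For Fourier features with a sampling law adapted to the target, they proved rates that improve with regularity. For bandlimited and ultra-analytic targets the rate is $\exp(-cM^{1/d}\ln M)$, where $M\asymp N/\ln N$ and $N$ is the number of features. For $\tanh$ features they proved that the random feature matrix (RFMtx) has condition number at least $\exp(cM^{1/d})$, up to algebraic factors. Their arguments run in one direction: good approximation produces small singular values.

We ask about the other direction. If the singular values for $\tanh$ decay only exponentially, does this limit the accuracy for \emph{every} target? If so, can an adapted sampling law recover super-exponential convergence, and which laws do? To include such laws, we consider
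\begin{equation}\label{features}
\psi_j(x)=\tanh(r_j\,\omega_j^\top x+v_j),\qquad 0<r_1\le\dots\le r_N\le1,
\end{equation}
where the pairs $(\omega_j,v_j)$ are independent samples from a box and the scales $r_j$ are free. \emph{Standard sampling} is the case $r_j\equiv1$. Both questions are answered by the number
\begin{equation}\label{W}
\W=N^{1/d}+\int_0^1\#\{j:r_j\le\rho\}^{1/d}\,\frac{\mathrm d\rho}{\rho}.
\end{equation}

The main difficulty is one logarithm. Anti-concentration and a union bound over the features give only $\sigma_{\min}\ge\exp(-CN^{1/d}\ln N)$ for standard sampling. This cannot distinguish exponential from super-exponential behavior. We avoid the union bound by removing the features in rounds, and by showing that the survivors of a round rarely change much when a feature is added.

\subsection{Our contributions}

\begin{enumerate}[leftmargin=*]
\item \emph{Saturation.} For every fixed $u\ne0$, the relative error is at least $e^{-C\W}$ with high probability (Theorem~\ref{T:lower}). There is no restriction on the output weights, so the bound applies to every RFM solver. It follows from an abstract estimate for independent random vectors (Theorem~\ref{T:abstract}).

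\item \emph{Sharpness and an integral test.} Polynomial targets are approximated within $e^{-c\W}$ whenever $\ln(e/r_1)=o(\W)$ (Theorem~\ref{T:upper}). For independent random scales, this gives a necessary and sufficient condition for super-exponential convergence (Theorem~\ref{T:test}).

\item \emph{The order of the condition number.} Under the same condition on the scales, and with $2N$ separated interior collocation points, $\ln\kappa(\Psi)\asymp\W$ (Theorem~\ref{T:cond}). For standard sampling, this removes the logarithm from the lower bound in \cite[Theorem 5.2(2)]{MY} and supplies a matching upper bound.

\item \emph{A sharp inverse inequality.} For standard sampling, the Markov constant of the trial space has order $N^{2/d}$ (Corollary~\ref{C:markov}).
\end{enumerate}

Table~\ref{tab} gives examples. In its last row, no single range of scales contributes more than $N^{1/d}$. The extra logarithm comes from adding the contributions of many ranges.

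\begin{table}[htbp]
\centering\small
\caption{Common order of $\ln\kappa(\Psi)$ and of $-\ln(\text{error})$ for a fixed nonzero polynomial target. No target has a larger order.}\label{tab}
\begin{tabular}{lll}
\toprule
Sampling & Scales & Order of $\W$\\
\midrule
Standard & $r_j=1$ & $N^{1/d}$\\
Shrinking window & $r_j=N^{-a}$, $a>0$ & $N^{1/d}\ln N$\\
Subcritical multiscale & $\ln(e/r_j)=(N/j)^{b}$, $0<b<1/d$ & $N^{1/d}$\\
Critical multiscale & $\ln(e/r_j)=(N/j)^{1/d}$ & $N^{1/d}\ln N$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Approximation and saturation.} Spectral rates for random Fourier features are proved in \cite{MY1,MY}, and Sobolev rates for random sigmoidal features in \cite{FuWang}. Chen, Luo and Peng \cite{CLP} bound the worst-case error over the unit ball of a kernel space from below by a kernel eigenvalue. Such a width bound does not restrict the error of an individual smooth target. Algebraic saturation for $\mathrm{ReLU}^k$ features on the sphere is due to Mao and Xu \cite{MaoXu}. For analytic activations on the sphere, Li, Mao and Xu \cite{LMX} observe that their upper bound stops improving at the analyticity scale of the activation, and that a matching lower bound is missing. We prove a lower bound of this kind for random features on Euclidean domains. We do not treat their deterministic spherical setting. That flat features reproduce polynomials is classical \cite{Mhaskar,DF}; the point here is how many different scales combine. The integral in \eqref{W} has the form of a Wolff potential \cite{HW}.

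\textbf{Conditioning.} Upper bounds on small singular values for smooth activations appear in \cite{PSG,MY1,MY,BGG}. Bi and Deng \cite{BiDeng} estimate condition numbers for deterministic networks with localized activations. For radial basis functions, the conflict between accuracy and conditioning goes back to Schaback \cite{Schaback}. We know of no earlier bound $\sigma_{\min}\ge\exp(-CN^{1/d})$ for random $\tanh$ features with $d\ge2$, and of no earlier version of the law \eqref{W}.

\textbf{Methods.} Bounding $\sigma_{\min}$ through distances to subspaces is standard in random matrix theory \cite{RV}. Our removal argument borrows the ideas of sprinkling \cite{AKS} and backwards analysis \cite{Seidel}. We also use a Remez inequality for analytic functions \cite{Brudnyi}, the maximum term of a power series \cite{Hayman}, and double sampling \cite{HausslerWelzl}.

Section~\ref{S:abstract} states the abstract estimate. Section~\ref{S:approx} treats approximation, Section~\ref{S:cond} treats RFMtxs, and Section~\ref{S:concl} concludes. All proofs are in the appendices.

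\subsection{Notation}
Let $d\ge1$, let $Q=[-1,1]^d$, and let $\Omega\subset Q$ be a Lipschitz domain. We give $L^2(\Omega)$ the normalized Lebesgue measure, and set $\|g\|_{C^2}=\max_{|\beta|\le2}\max_Q|\partial^\beta g|$. For a polynomial $p$, $\|p\|_*$ is the sum of the absolute values of its coefficients. The Euclidean norm is $|\cdot|$. For vectors in a real Hilbert space, $\sigma_{\min}(\xi_1,\dots,\xi_N)=\min_{|\mathbf c|=1}\|\sum_jc_j\xi_j\|$.

Constants $c,C,N_0>0$ may change from line to line. They depend only on $d$, $\Omega$, and the constants in Assumptions~\ref{A:law} and~\ref{A:colloc}. They never depend on $N$, the scales, or the target.

\section{The smallest singular value of independent random vectors}\label{S:abstract}

\subsection{The scale potential}
Given $\lambda_1\ge\dots\ge\lambda_N\ge1$ and $1\le m\le N$, define
\[
\Nc(s)=\#\{j:\lambda_j\ge s\},\qquad \W_m=\int_0^{\lambda_m}\Nc(s)^{1/d}\,\mathrm ds,\qquad \W=\W_1 .
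\]
For $\lambda_j=\ln(e/r_j)$ this agrees with \eqref{W}. The truncated potential $\W_m$ discounts the $m-1$ most extreme scales. Directly from the definition,
\begin{equation}\label{Wfacts}
\lambda_NN^{1/d}\le\W_m\le\W\le\W_m+\lambda_1m^{1/d}.
\end{equation}
So if $\lambda_1=o(\W)$ as $N\to\infty$, one can choose $m\to\infty$ with $\W_m\ge\W/2$. If all $\lambda_j$ are equal, then $\W_N=\W$.

\subsection{The abstract estimate and its interpretation}

\begin{theorem}\label{T:abstract}
Let $\xi_1,\dots,\xi_N$ be independent random vectors in the unit ball of a separable real Hilbert space, and let $K\ge1$. Suppose that
\begin{equation}\label{H}
\Pb\Big(\dist(\xi_j,E)\le N^{-K}\exp\big(-Kk^{1/d}(\lambda_j+t)\big)\Big)\le e^{-t}
\end{equation}
for all $j$, all $t\ge0$, all integers $1\le k<2N$, and all subspaces $E$ with $\dim E\le k$. If $N\ge N_0(d)$, then with probability at least $1-2\exp(-N^{1/(5d)})$,
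\[
\sigma_{\min}(\xi_1,\dots,\xi_N)\ge\exp(-C(d)K\W).
\]
\end{theorem}

The proof is in Appendix~\ref{App:A}.

\begin{remark}
A union bound in \eqref{H} gives the exponent $N^{1/d}(\lambda_1+\ln N)$. The theorem removes $\ln N$ and replaces $\lambda_1$ by a weighted average of the $\lambda_j$. When $\lambda_j\equiv1$, it says that the smallest distance from one vector to the span of the others obeys the same bound as a typical distance, up to a constant in the exponent.
\end{remark}

\section{Saturation of approximation by random tanh features}\label{S:approx}

\begin{assumption}\label{A:law}
The parameters $\theta_j=(\omega_j,v_j)$ are independent and identically distributed on $\Theta=[-S,S]^d\times[-S',S']$, where $S,S'>0$. Their density lies between two positive constants.
\end{assumption}

This assumption is in force from now on. Let $V_N$ be the span of the features \eqref{features}, and put $\lambda_j=\ln(e/r_j)$.

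\subsection{Approximation with prescribed scales}
Here the scales are deterministic and may depend on $N$.

\begin{theorem}[Saturation]\label{T:lower}
Let $N\ge N_0$.

(1) With probability at least $1-2\exp(-N^{1/(5d)})$,
\[
\Big\|\sum_jc_j\psi_j\Big\|_{L^2(\Omega)}\ge e^{-C\W}|\mathbf c|\qquad\text{for all }\mathbf c\in\R^N .
\]

(2) For each nonzero $u\in L^2(\Omega)$, with probability at least $1-2\exp(-\frac12N^{1/(5d)})$,
\[
\inf_{g\in V_N}\|u-g\|_{L^2(\Omega)}\ge e^{-C\W}\|u\|_{L^2(\Omega)} .
\]
\end{theorem}

The proof uses only the upper bound on the density. The theorem therefore covers every compactly supported law with bounded density. The event in (2) must depend on $u$, since the elements of $V_N$ are represented exactly.

\begin{theorem}[Attainment]\label{T:upper}
Let $1\le m\le N$. With probability at least $1-Ce^{-cm}$, every polynomial $p$ of degree at most $cm^{1/d}$ satisfies
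\[
\inf_{g\in V_N}\|p-g\|_{C^2}\le e^{-c\W_m}\|p\|_* .
\]
\end{theorem}

For example, take $r_j=N^{-a}$ and $m=N$, and apply Theorem~\ref{T:upper} to the Taylor polynomials of a nonzero bandlimited target. Together with Theorem~\ref{T:lower}, this gives $-\ln(\text{error})\asymp N^{1/d}\ln N$. With a fixed window, the same target has $-\ln(\text{error})\asymp N^{1/d}$.

\subsection{Approximation with a fixed sampling law}
Now let the scales form an i.i.d.\ sequence with law $\nu$ on $(0,1]$, independent of the $\theta_j$. Let $V_N$ be spanned by the first $N$ features. Put
\[
W(\nu)=1+\int_0^1\nu((0,\rho])^{1/d}\,\frac{\mathrm d\rho}\rho\in[1,\infty],\qquad e_N(u)=\inf_{g\in V_N}\|u-g\|_{L^2(\Omega)} .
\]

\begin{theorem}[Integral test]\label{T:test}
Let $u\not\equiv0$ be an entire function that is real on $\R^d$. Almost surely,
\begin{equation}\label{test}
cW(\nu)\le\liminf_{N\to\infty}\frac{-\ln e_N(u)}{N^{1/d}}\le\limsup_{N\to\infty}\frac{-\ln e_N(u)}{N^{1/d}}\le CW(\nu).
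\end{equation}
The last inequality holds for every nonzero $u\in L^2(\Omega)$.
\end{theorem}

Thus there are only two cases. If $W(\nu)=\infty$, every entire target converges super-exponentially in $N^{1/d}$. This includes the bandlimited and ultra-analytic classes of \cite{MY}. If $W(\nu)<\infty$, no nonzero target does, not even a constant. For $\nu((0,\rho])=(\ln(e/\rho))^{-a}$ with $a>0$, the first case occurs exactly when $a\le d$.

\subsection{An inverse inequality}
We return to deterministic scales, and define
\[
\mathsf M_N=\sup_{0\ne g\in V_N}\|\nabla g\|_{L^\infty(\Omega)}/\|g\|_{L^\infty(\Omega)} .
\]

\begin{corollary}\label{C:markov}
For $N\ge N_0$, with probability at least $1-3\exp(-N^{1/(5d)})$, one has $cN^{2/d}\le\mathsf M_N\le C\W^2$. In particular, $\mathsf M_N\asymp N^{2/d}$ for standard sampling.
\end{corollary}

The results of this section are proved in Appendix~\ref{App:C}.

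\section{Singular values and condition numbers of RFMtxs}\label{S:cond}

As in \cite{MY}, let $Lg=\sum_{k,l}a_{kl}\partial_{kl}g+b^\top\nabla g+c_0g$ with $A=(a_{kl})$ symmetric, and let $Bg=g_1\partial_{\mathbf n}g+g_2g$. The RFMtx $\Psi\in\R^{n\times N}$ has entries $L\psi_j(x_i)$ at interior collocation points and $B\psi_j(x_i)$ at boundary points. Its singular values are $\sigma_1\ge\dots\ge\sigma_N$, and $\kappa(\Psi)=\sigma_1/\sigma_N$.

\begin{assumption}\label{A:colloc}
The collocation points are deterministic, and the coefficients of $L$ and $B$ are bounded there by a fixed constant. For fixed $\gamma,\underline a>0$, there are $2N$ interior collocation points with pairwise sup-norm distances at least $\gamma N^{-1/d}$, at which $\|A(x_i)\|_{\mathrm F}\ge\underline a$.
\end{assumption}

No continuity of the coefficients is needed.

\begin{theorem}[Two-sided bounds]\label{T:cond}
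Let Assumption~\ref{A:colloc} hold, $N\ge N_0$, and $2\le m\le N$. With probability at least $1-Ce^{-cm}-3\exp(-N^{1/(5d)})$,
\[
e^{-C\W}\le\sigma_N\le\sqrt n\,e^{-c\W_m},\qquad c\W_m-\ln n\le\ln\kappa(\Psi)\le C\W+\ln n .
\]
If the scales are i.i.d.\ with law $\nu$ and $\ln n=o(N^{1/d})$, then \eqref{test} holds almost surely with $\ln\kappa(\Psi)$ in place of $-\ln e_N(u)$.
\end{theorem}

The proof is in Appendix~\ref{App:D}. Suppose that $\lambda_1=o(\W)$ and $\ln n=o(\W)$. By Theorems~\ref{T:lower}, \ref{T:upper} and~\ref{T:cond}, with probability tending to one, a given target has relative error at least $\kappa(\Psi)^{-C}$, and a given polynomial has relative error at most $\kappa(\Psi)^{-c}$. No such choice of scales improves the order of the best accuracy without an equal loss in conditioning.

\section{Conclusion}\label{S:concl}

For random $\tanh$ features, the potential \eqref{W} governs both the best attainable accuracy and the condition number. Standard sampling saturates at an exponential rate in $N^{1/d}$, and the integral test identifies the scale distributions that escape this limit.

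The exponents are determined only up to constant factors. We have not shown that the quotient in \eqref{test} converges. The constants depend on $S$, so windows that grow with $N$ and unbounded weight distributions are not covered.

\begin{thebibliography}{99}\small
\bibitem{AKS} M. Ajtai, J. Koml\'os, E. Szemer\'edi, Largest random component of a $k$-cube, Combinatorica 2 (1982), 1--7.
\bibitem{BGG} G. Ballarin, L. Gonon, L. Grigoryeva, Statistical inference with ill-conditioned random weight neural network sieves, arXiv:2611.26410.
\bibitem{BiDeng} R. Bi, W. Deng, Fully deterministic shallow neural networks with localized activations: condition number estimates, arXiv:2610.09357.
\bibitem{Brudnyi} A. Brudnyi, Local inequalities for plurisubharmonic functions, Ann. of Math. 149 (1999), 511--533.
\bibitem{CCEY} J. Chen, X. Chi, W. E, Z. Yang, Bridging traditional and machine learning-based algorithms for solving PDEs: the random feature method, J. Mach. Learn. 1 (2022), 268--298.
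\bibitem{CLP} J. Chen, Y. Luo, X. Peng, A convergence analysis of the random feature method for linear PDEs, arXiv:2611.20951.
\bibitem{DongLi} S. Dong, Z. Li, Local extreme learning machines and domain decomposition for solving linear and nonlinear partial differential equations, Comput. Methods Appl. Mech. Engrg. 387 (2021), 114129.
\bibitem{DF} T. Driscoll, B. Fornberg, Interpolation in the limit of increasingly flat radial basis functions, Comput. Math. Appl. 43 (2002), 413--422.
\bibitem{FuWang} Z. Fu, Y. Wang, Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks, arXiv:2608.19797.
\bibitem{GJ} P. Goldberg, M. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, Mach. Learn. 18 (1995), 131--148.
\bibitem{HausslerWelzl} D. Haussler, E. Welzl, $\varepsilon$-nets and simplex range queries, Discrete Comput. Geom. 2 (1987), 127--151.
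\bibitem{Hayman} W. Hayman, The local growth of power series: a survey of the Wiman--Valiron method, Canad. Math. Bull. 17 (1974), 317--358.
\bibitem{HW} L. Hedberg, T. Wolff, Thin sets in nonlinear potential theory, Ann. Inst. Fourier 33 (1983), 161--187.
\bibitem{LMX} J. Li, T. Mao, J. Xu, Sharp approximation on the sphere by linearized shallow networks with analytic activations, arXiv:2609.26276.
\bibitem{MaoXu} T. Mao, J. Xu, Sharp lower bounds for linearized $\mathrm{ReLU}^k$ approximation on the sphere, preprint, 2025.
\bibitem{Mhaskar} H. Mhaskar, Neural networks for optimal approximation of smooth and analytic functions, Neural Comput. 8 (1996), 164--177.
\bibitem{MY1} P. Ming, H. Yu, Spectral convergence of random feature method in one dimension, arXiv:2507.07371.
\bibitem{MY} P. Ming, H. Yu, Spectral convergence of random feature method in multiple dimensions, arXiv:2609.03401.
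\bibitem{PSG} A. Panigrahi, A. Shetty, N. Goyal, Effect of activation functions on the training of overparametrized neural nets, ICLR 2020, arXiv:1908.05660.
\bibitem{RV} M. Rudelson, R. Vershynin, The Littlewood--Offord problem and invertibility of random matrices, Adv. Math. 218 (2008), 600--633.
\bibitem{Schaback} R. Schaback, Error estimates and condition numbers for radial basis function interpolation, Adv. Comput. Math. 3 (1995), 251--264.
\bibitem{Seidel} R. Seidel, Backwards analysis of randomized geometric algorithms, in New Trends in Discrete and Computational Geometry, Springer, 1993, 37--67.
\end{thebibliography}

\appendix

\section{Proof of the abstract estimate}\label{App:A}

Write $\alpha=1/d$. In this appendix, constants depend only on $d$.

\begin{lemma}\label{L:chain}
Let $\|\xi_j\|\le1$ and $\{1,\dots,N\}=I_0\supset\dots\supset I_P=\emptyset$. Suppose that $0<\tau_m\le1$ and
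\[
\dist\big(\xi_j,\spn\{\xi_i:i\in I_{m-1}\setminus\{j\}\}\big)\ge\tau_m\qquad\text{for }j\in I_{m-1}\setminus I_m .
\]
Then $\sigma_{\min}\ge\prod_{m=1}^P\tau_m/(2N)$.
\end{lemma}

\begin{proof}
Put $g_m=\sum_{j\in I_m}c_j\xi_j$ and $z_m=\|g_0\|+\sum_{j\notin I_m}|c_j|$, so that $\|g_m\|\le z_m$. For $j\in I_{m-1}\setminus I_m$ we have $|c_j|\le\|g_{m-1}\|/\tau_m$. Hence $z_m\le(1+N/\tau_m)z_{m-1}$. Finally, $z_0=\|g_0\|$ and $z_P\ge|\mathbf c|$.
\end{proof}

We also need a summation bound. If $0<k_{m+1}\le k_m/2$ and the indices $j_m$ satisfy $j_m\ge k_m/8$, then
\begin{equation}\label{sum}
\sum_mk_m^\alpha\lambda_{j_m}=\int_0^\infty\sum_mk_m^\alpha\,1_{\{j_m\le\Nc(s)\}}\,\mathrm ds\le\int_0^\infty\sum_{k_m\le8\Nc(s)}k_m^\alpha\,\mathrm ds\le C\W .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T:abstract}]
\emph{Step 1: the removal process.} Put $k_m=2^{1-m}N$, and let $M$ be the first index with $k_M\le N^{\alpha/4}$. For $1\le m\le M$ define
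\[
q_m=8m^2,\quad b_m=64q_m,\quad R_m=2^mb_m,\quad t_m=(b_m+1)\ln R_m,\quad h_m=\frac{k_m}{32q_m},\quad j_m=\lfloor k_m/4\rfloor,
\]
and
\[
\tau_m=N^{-K}\exp\big(-K(4k_m)^\alpha(\lambda_{j_m}+t_m)\big).
\]
We have $M\le C\ln N$ and $t_m\le Cm^3$. For large $N$ we also have $b_m\le k_m$ and $j_m\ge\max\{2M,k_m/8\}$.

For a finite list $X$ of vectors, let $J_0(X)$ be the set of all its members. Let $J_m(X)$ consist of those members of $J_{m-1}(X)$ that lie within distance $\tau_m$ of the span of the other members of $J_{m-1}(X)$. This does not depend on the order of the list. By induction on $m$,
\begin{equation}\label{mono}
X\subset Y\quad\Longrightarrow\quad J_m(X)\subset J_m(Y).
\end{equation}

A \emph{family} is a list of independent random vectors, each having a deterministic \emph{type} $j$ and the law of $\xi_j$. Put $\Pi_m=\prod_{m<l\le M}(1+1/q_l)$, so that $\Pi_m<4/3$. Call a family \emph{$m$-admissible} if, for every $j$, it has at most $\Pi_m(j+M-m)$ members of type at most $j$. For $j\ge2M$ this number is at most $2j$. In particular, an admissible family has at most $2N$ members. The original family is $M$-admissible.

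Let $\delta_m$ be the supremum of $\Pb(|J_m(X)|>k_m)$ over $m$-admissible families. Then $\delta_0=0$. We claim that
\begin{equation}\label{rec}
\delta_m\le q_m(\delta_{m-1}+2e^{-h_m}).
\end{equation}

\emph{Step 2: adding copies.} Fix an $m$-admissible $X$, and drop the index $m$ from $q,b,R,h$. At most $k_m/2$ members have type at most $j_m$. Sort the others by type, and split them into $q$ classes according to their position modulo $q$. If $|J_m(X)|>k_m$, then some class $I$ has $|J_m(X)\cap I|>16h$.

Fix a class $I=\{\zeta_1,\dots,\zeta_p\}$, and take independent copies $\zeta_1',\dots,\zeta_p'$. Let $Y_i$ be $X$ together with $\zeta'_1,\dots,\zeta'_i$. If $X$ has $n_j$ members of type at most $j$, then $Y_p$ has at most $(1+1/q)n_j+1$. So $Y_p$ is $(m-1)$-admissible, and the event $\mathcal G=\{|J_{m-1}(Y_p)|\le2k_m\}$ fails with probability at most $\delta_{m-1}$. Define
\[
Z=\#\{i:\zeta_i'\in J_m(Y_i)\},\qquad Z^*=\#\{i:\zeta_i\in J_m(Y_i)\text{ or }\zeta'_i\in J_m(Y_i)\}.
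\]
By \eqref{mono}, $Z^*\ge|J_m(X)\cap I|$. Thus \eqref{rec} follows from the two bounds
\begin{equation}\label{two}
\Pb(Z^*>16h,\ Z\le4h)\le e^{-h},\qquad \Pb(\mathcal G,\ Z>4h)\le e^{-h}.
\end{equation}

\emph{Step 3: the first bound, in backward time.} Generate the two vectors of pair $i$ first, and let a fair coin decide which of them is called $\zeta_i'$. Condition on all vectors, and reveal the coins in the order $p,p-1,\dots,1$. The list $Y_i$ contains both vectors of each of the first $i$ pairs. Up to order, it is therefore known before coin $i$ is revealed. So we already know whether $i$ counts in $Z^*$. If it does, it counts in $Z$ with conditional probability at least $1/2$. Since $\frac32\cdot\frac12(1+\frac13)=1$, we get $\Eb[(3/2)^{Z^*}3^{-Z}]\le1$. Markov's inequality bounds the first probability in \eqref{two} by $(2/3)^{16h}3^{4h}\le e^{-h}$.

\emph{Step 4: the second bound, in forward time.} The sets $J_{m-1}(Y_i)$ increase with $i$. On $\mathcal G$, at most $2k_m/b=h$ indices $i$ have $|J_{m-1}(Y_i)\setminus J_{m-1}(Y_{i-1})|>b$. Call the other indices \emph{regular}.

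Split the positions of $Y_{i-1}$ deterministically into $R$ blocks of size at most $\lceil2N/R\rceil=\lceil k_m/b\rceil$. If $|J_{m-1}(Y_{i-1})|\le2k_m$, let $\mathcal E_i$ be the collection of subspaces spanned by $J_{m-1}(Y_{i-1})$ and $b$ of the blocks. Otherwise let $\mathcal E_i$ be empty. This collection depends only on $Y_{i-1}$ and has at most $R^b$ elements. Each has dimension at most $3k_m+b\le4k_m$, and less than $2N$.

Let $Z'$ count the indices $i$ for which $\zeta_i'$ is within $\tau_m$ of some $E\in\mathcal E_i$. The vector $\zeta_i'$ is independent of $Y_{i-1}$ and has type greater than $j_m$. By \eqref{H}, each $i$ counts with conditional probability at most $R^be^{-t_m}=1/R$. Since $p/R\le2N/R\le h$, we get $\Eb e^{Z'}\le e^{(e-1)h}$, and so $\Pb(Z'>3h)\le e^{-h}$.

Suppose that $\mathcal G$ holds, $i$ is regular, and $\zeta_i'\in J_m(Y_i)$. The members of $J_{m-1}(Y_i)$ other than $\zeta'_i$ lie in $J_{m-1}(Y_{i-1})$ or in one of at most $b$ blocks. Hence $i$ counts in $Z'$. Thus $Z\le h+Z'$ on $\mathcal G$, which proves \eqref{two} and \eqref{rec}.

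Iterating \eqref{rec} gives $\delta_M\le2M(8M^2)^Me^{-h_M}$. Since $h_M\ge N^{\alpha/4}/(512M^2)$, this is at most $\exp(-N^{\alpha/5})$ for large $N$.

\emph{Step 5: the last survivors.} Use \eqref{H} with $t=N^{\alpha/2}$, and a union bound over at most $(N+1)^{N^{\alpha/4}+1}$ pairs $(J,j)$. With probability at least $1-\exp(-N^{\alpha/5})$, all $J\subset\{1,\dots,N\}$ with $|J|\le N^{\alpha/4}$ and all $j\in J$ satisfy
\[
\dist\big(\xi_j,\spn\{\xi_i:i\in J\setminus\{j\}\}\big)\ge N^{-K}\exp\big(-K|J|^\alpha(\lambda_j+N^{\alpha/2})\big).
\]
Assume this, and that $|J_M|\le k_M$ for the original family. Continue the chain $J_0\supset\dots\supset J_M$ down to the empty set as follows. From a set of size $k$, remove its $\lceil k/2\rceil$ largest indices. Each removed index exceeds $k/2$. The whole chain has length at most $C\ln N$. Lemma~\ref{L:chain}, with \eqref{sum} applied to each of the two parts of the chain, gives
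\[
-\ln\sigma_{\min}\le CK\Big(\ln^2N+\W+\sum_{m\le M}k_m^\alpha m^3+N^{\alpha^2/4+\alpha/2}\Big)\le CK\W,
\]
because $\W\ge N^\alpha$.
\end{proof}

\section{Technical lemmas}\label{App:B}

Put $\rho_0=1/(4d+4)$ and $B_0=4(S+1)$. Let $U\subset\mathbb C^{d+1}$ be the product of the open $\rho_0$-neighborhoods of the $d+1$ sides of $\Theta$. Let
\[
U_0=\{\omega\in\mathbb C^d:|\omega|_\infty\le\rho_0/2\}\times[-S',S']\subset U .
\]
In this appendix, $\theta=(\omega,v)$ is any random point of $\Theta$ with bounded density. Constants depend only on that bound and on $d,S,S'$. The first lemma is a standard Remez inequality, and we include its proof.

\begin{lemma}\label{L:remez}
Let $G$ be holomorphic on $U$, with $|G|\le\mu$ on $U$ and $\max_{U_0}|G|\ge\mu e^{-D}$, where $\mu>0$ and $D\ge1$. Then $\Pb(|G(\theta)|\le\mu e^{-CD(1+t)})\le e^{-t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Take $\mu=1$. First let $g$ be holomorphic with $|g|\le1$ on a bounded convex domain $O\subset\mathbb C$. Suppose that $\max_F|g|\ge e^{-D}$ for a compact set $F\subset O$. Map $O$ conformally to a disc. By Jensen's formula, $g$ has at most $CD$ zeros $z_i$ in a fixed smaller disc containing the image of $F$ in its interior. Divide by their Blaschke factors and apply Harnack's inequality. This gives
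\[
|g(z)|\ge e^{-CD}\prod_i\min\{1,|z-z_i|\}\qquad(z\in F),
\]
with $C=C(O,F)$. By H\"older's inequality, $\int_I|g|^{-1/(2CD)}\le C'$ on any fixed real interval $I\subset F$. In particular, $\max_I|g|\ge e^{-C''D}$.

Apply the last statement to the $d+1$ variables of $G$ in turn. This gives a real point $\theta_0\in\Theta$ with $|G(\theta_0)|\ge e^{-CD}$. For each $\theta_1\in\partial\Theta$, the function $s\mapsto G(\theta_0+s(\theta_1-\theta_0))$ is holomorphic in a fixed neighborhood of $[0,1]$, so the integral bound applies to it. Polar coordinates about $\theta_0$ yield $\Eb|G(\theta)|^{-1/(CD)}\le C$. Markov's inequality finishes the proof.
\end{proof}

Let $\eta_i=\tanh^{(i)}/i!$. Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, Cauchy's estimate gives $|\eta_i(v)|\le2^i$ for $|\operatorname{Im}v|\le1/4$. By induction, $\eta_i$ is a polynomial of degree $i+1$ in $\tanh v$ with leading coefficient $(-1)^i$. Chebyshev's bound for monic polynomials then gives $\max_{[-S',S']}|\eta_i|\ge(\frac12\tanh S')^{i+1}$.

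Suppose that $G$ is holomorphic on $U$ and that, near $\omega=0$,
\begin{equation}\label{series}
G(\omega,v)=\sum_{i\ge0}\eta_i(v)G_i(\omega),
\end{equation}
with $G_i$ a homogeneous polynomial of degree $i$. As $G_i$ has at most $d^i$ coefficients, Cauchy's estimate in $\omega$ gives
\begin{equation}\label{cauchy}
\max_{U_0}|G|\ge c^{i+1}\|G_i\|_*\qquad\text{for all }i .
\end{equation}

\begin{lemma}\label{L:series}
Let $G_i$ be homogeneous of degree $i$. Suppose that $\mu=\max_iB_0^i\|G_i\|_*>0$ is attained at an index at most $\ell$, where $\ell\ge1$. Then the $i$th term of \eqref{series} is bounded by $2^{-i}\mu$ on $U$, and the sum satisfies $\Pb(|G(\theta)|\le\mu e^{-C_*\ell(1+t)})\le e^{-t}$ for all $t\ge0$, with a constant $C_*$.
\end{lemma}

\begin{proof}
On $U$, the $i$th term is at most $2^i(S+1)^i\|G_i\|_*\le2^{-i}\mu$. So $|G|\le2\mu$ on $U$, while $\max_{U_0}|G|\ge\mu e^{-C\ell}$ by \eqref{cauchy}. Apply Lemma~\ref{L:remez}.
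\end{proof}

For a linear functional $f$ on $C^2(Q)$ with $\|f\|\le1$, define
\[
P_i(\omega)=f\big((\omega^\top x)^i\big)=\sum_{|\beta|=i}\frac{i!}{\beta!}f(x^\beta)\,\omega^\beta,\qquad a_i=\|P_i\|_* .
\]
Since $\|x^\beta\|_{C^2}\le3^{|\beta|}$,
\begin{equation}\label{moments}
\max_{|\beta|=i}|f(x^\beta)|\le a_i\le(3d)^i .
\end{equation}
Extend $f$ complex-linearly. For $0<r\le1$, the function $F_r(\omega,v)=f(\tanh(r\omega^\top x+v))$ is holomorphic on $U$ and bounded there by $C$. It has the expansion \eqref{series} with $G_i=r^iP_i$. If $r<r_*:=1/(3edB_0)$, this expansion converges on all of $U$.

For $\ell\ge1$, call $f$ \emph{$\ell$-nondegenerate} if $\|f\|\le1$ and $|f(x^\beta)|\ge e^{-\ell}$ for some $|\beta|\le\ell$. In the next lemma it is essential that $\ln(e/r)$ is added to $t$ and does not multiply it.

\begin{lemma}\label{L:smallball}
If $f$ is $\ell$-nondegenerate, then for $0<r\le1$ and $t\ge0$,
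\[
\Pb\big(|F_r(\theta)|\le\exp(-C\ell(\ln(e/r)+t))\big)\le e^{-t}.
\]
\end{lemma}

\begin{proof}
Choose $i_0\le\ell$ with $a_{i_0}\ge e^{-\ell}$. If $r\ge r_*$, then \eqref{cauchy} gives $\max_{U_0}|F_r|\ge e^{-C\ell}$, and Lemma~\ref{L:remez} applies.

Let $r<r_*$. For $i>i_0$, \eqref{moments} gives $a_i(B_0r)^i\le(3d)^{i_0}e^{-(i-i_0)}(B_0r)^{i_0}$. This is less than $a_{i_0}(B_0r)^{i_0}$ once $i-i_0>\ell(1+\ln(3d))$. Hence $\mu=\max_ia_i(B_0r)^i$ is attained at an index at most $C\ell$. Moreover, $\mu\ge(r/e)^\ell$. Apply Lemma~\ref{L:series}.
\end{proof}

Finally, expansion in Legendre polynomials on a cube inside $\Omega$ gives the standard bound
\begin{equation}\label{coef}
\|p\|_*\le e^{C\ell}\|p\|_{L^2(\Omega)}\qquad(\deg p\le\ell,\ \ell\ge1).
\end{equation}

\section{Proofs for approximation by random tanh features}\label{App:C}

\subsection{Proof of the saturation theorem}

\begin{proof}[Proof of Theorem~\ref{T:lower}]
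(1) Let $E\subset L^2(\Omega)$ have dimension at most $k$. The polynomials of degree at most $k^{1/d}$ in each variable form a space of dimension greater than $k$. So one of them, say $p$, is orthogonal to $E$ and has $L^2$ norm one. Put $f(g)=\langle g,p\rangle$. Then $\|f\|\le1$ and $|f(g)|\le\dist(g,E)$. Since $f(p)=1$, \eqref{coef} shows that $f$ is $Ck^{1/d}$-nondegenerate. Lemma~\ref{L:smallball} now gives \eqref{H} for $\xi_j=\psi_j$ with $K=C$, and Theorem~\ref{T:abstract} applies.

(2) Let $\|u\|_{L^2}=1$ and $0<\varepsilon\le1/2$. Take an independent copy $V_N'$ of $V_N$, with the same scales. Suppose that $g\in V_N$ and $g'\in V_N'$ are both within $\varepsilon$ of $u$. Then $\|g\|_{L^2}\ge1/2$, so the coefficient vector of $g$ has length at least $1/(2\sqrt N)$. Also $\|g-g'\|_{L^2}\le2\varepsilon$. Hence the $2N$ features together have $\sigma_{\min}\le4\sqrt N\varepsilon$.

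Their potential is $2^{1/d}\W$. For $\varepsilon=e^{-C'\W}$ with $C'$ large, part (1) and independence give
\[
\Pb\big(\dist(u,V_N)\le\varepsilon\big)^2\le2\exp(-N^{1/(5d)}).\qedhere
\]
\end{proof}

\subsection{Proof of the attainment theorem}
Let $\mathcal F$ be the set of functionals on $C^2(Q)$ of norm at most one that do not vanish on all polynomials. For $f\in\mathcal F$ and $s\ge0$, define
\begin{equation}\label{phi}
\varphi_f(s)=\max_{i\ge0}\big\{\ln a_i-i\ln(6d)-is\big\}.
\end{equation}
By \eqref{moments}, the maximum is attained and $\varphi_f(0)\le0$. Let $i_f(s)$ be the smallest maximizing index. It is nonincreasing in $s$. The function $\varphi_f$ is piecewise linear, with $\varphi_f'=-i_f$ almost everywhere.

The next lemma says that a functional which annihilates many features below a given scale must behave, at that scale, as if it vanished to high order.

\begin{lemma}\label{L:schwarz}
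There is an integer constant $C_1\ge1$ with the following property. Let $\ell\ge1$ be an integer with $n_\ell:=C_1\ell^d\le N$. With probability at least $1-e^{-\ell^d}$, every $f\in\mathcal F$ that vanishes on $V_N$ has $i_f(\lambda_{n_\ell})>\ell$.
\end{lemma}

\begin{proof}
Put $\varepsilon_0=1/(6edB_0)$ and $\Theta_0=[-\varepsilon_0S,\varepsilon_0S]^d\times[-S',S']$. By Assumption~\ref{A:law}, $\Pb(\theta_j\in\Theta_0)\ge2p_0$ for a constant $p_0>0$. Given $\theta_j\in\Theta_0$, the point $(\omega_j/\varepsilon_0,v_j)$ has bounded density on $\Theta$. Let $C_*$ be the constant of Lemma~\ref{L:series} for this density.

Let $\mathcal F_\ell=\{f\in\mathcal F:i_f(\lambda_{n_\ell})\le\ell\}$, which is a deterministic set. For $j\le n_\ell$ put $\rho_j=e^{-\lambda_j}/(6d)=B_0\varepsilon_0r_j$. For $f\in\mathcal F_\ell$, the maximum $\mu_j=\max_ia_i\rho_j^i$ is attained at an index at most $\ell$, because $\lambda_j\ge\lambda_{n_\ell}$. Apply Lemma~\ref{L:series} in the variable $(\omega/\varepsilon_0,v)$, with $G_i=(\varepsilon_0r_j)^iP_i$ and $t=1$. We obtain
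\begin{equation}\label{large}
\Pb\big(\theta_j\in\Theta_0,\ |f(\psi_j)|>\mu_je^{-2C_*\ell}\big)\ge p_0 .
\end{equation}
Moreover, on $\Theta_0$, truncating the series for $F_{r_j}$ after degree $\ell'$ changes it by at most $2^{-\ell'}\mu_j$.

\emph{Reduction to finitely many parameters.} Take $\ell'=C_2\ell$ and $D=\binom{\ell'+d}d$. Choose the integer constant $C_2\ge d$ so large that
\[
2^{-\ell'}\big(1+\sqrt{D(\ell'+1)}\big)\le e^{-2C_*\ell}\qquad\text{for all }\ell\ge1 .
\]
Then $\ell^d\le D\le C_3\ell^d$ for a constant $C_3$. Let $y=(y_\beta)\in\R^D$ list the coefficients of $P_0,\dots,P_{\ell'}$, and put $|y|_j^2=\sum_\beta y_\beta^2\rho_j^{2|\beta|}$. Then $\mu_j/\sqrt D\le|y|_j\le\sqrt{\ell'+1}\,\mu_j$. Define
\[
E_j(y)=(\Theta\setminus\Theta_0)\cup\Big\{(\omega,v)\in\Theta_0:\Big|\sum_{|\beta|\le\ell'}y_\beta\,\eta_{|\beta|}(v)(r_j\omega)^\beta\Big|\le2^{-\ell'}\sqrt D\,|y|_j\Big\}.
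\]
If $f(\psi_j)=0$, then $\theta_j\in E_j(y)$. On $E_j(y)\cap\Theta_0$ we have $|F_{r_j}|\le\mu_je^{-2C_*\ell}$, by the choice of $C_2$. So \eqref{large} gives $\Pb(\theta_j\notin E_j(y))\ge p_0$.

\emph{Double sampling.} It remains to bound the probability $\pi$ that some $y$ arising from $\mathcal F_\ell$ has $\theta_j\in E_j(y)$ for all $j\le n_\ell$. Take independent copies $\theta_j'$, and assume that $p_0n_\ell\ge8$. For a given $y$, Chebyshev's inequality shows that, with probability at least $1/2$, at least $p_0n_\ell/2$ of the copies satisfy $\theta'_j\notin E_j(y)$.

Condition on the unordered pairs $\{\theta_j,\theta_j'\}$. Whether these $2n_\ell$ points belong to their sets $E_j(y)$ is decided by the signs of at most $2n_\ell$ quadratic polynomials in $y$. Warren's bound \cite[Corollary 2.1]{GJ} states that $k\ge D$ real polynomials of degree at most two in $D$ variables have at most $(16ek/D)^D$ sign patterns, zeros included. For $C_1\ge C_3$ there are therefore at most $(32eC_1)^{C_3\ell^d}$ membership patterns.

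Fix one pattern, and order each pair at random. The probability that all first points are inside, while at least $p_0n_\ell/2$ second points are outside, is at most $2^{-p_0n_\ell/2}$. Therefore
\[
\pi\le2\,(32eC_1)^{C_3\ell^d}\,2^{-p_0C_1\ell^d/2}\le e^{-\ell^d}
\]
when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:upper}]
By enlarging $C$, we may assume that $m\ge C_1$. With probability at least $1-Ce^{-cm}$, Lemma~\ref{L:schwarz} holds for every $\ell\ge\lfloor(m/C_1)^{1/d}\rfloor$ with $n_\ell\le N$. Work on this event, and let $f\in\mathcal F$ vanish on $V_N$.

For $0\le s\le\lambda_m$ we have $\Nc(s)\ge m$. Take $\ell=\lfloor(\Nc(s)/C_1)^{1/d}\rfloor$. Then $n_\ell\le\Nc(s)$, that is, $s\le\lambda_{n_\ell}$. Hence
\[
i_f(s)\ge\ell+1\ge2c_1\Nc(s)^{1/d},\qquad c_1:=\tfrac12C_1^{-1/d}.
\]
For $i\le c_1m^{1/d}$, \eqref{phi} now gives
\[
\ln a_i-i\ln(6d)\le\varphi_f(\lambda_m)+i\lambda_m\le-\int_0^{\lambda_m}(i_f(s)-i)\,\mathrm ds\le-c_1\W_m .
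\]
Since $\W_m\ge m^{1/d}$, we get $a_i\le e^{-c_1\W_m/2}$ for $i\le c_1m^{1/d}/(2\ln(6d))$. By \eqref{moments}, $|f(p)|\le e^{-c_1\W_m/2}\|p\|_*$ for polynomials of at most this degree. The same bound is trivial when $f$ vanishes on all polynomials. By the Hahn--Banach theorem, the $C^2$ distance from $p$ to $V_N$ is the supremum of $|f(p)|$ over all $f$ with $\|f\|\le1$ that vanish on $V_N$.
\end{proof}

\subsection{Proofs of the integral test and the inverse inequality}

\begin{proof}[Proof of Theorem~\ref{T:test}]
Let $H_N(s)=\Nc(s)/N$ for the first $N$ scales, and let $H=\Eb H_N$. Then $W(\nu)=\int_0^\infty H^{1/d}\,\mathrm ds$. Almost surely $H_N\to H$ uniformly, by the Glivenko--Cantelli theorem. For $0<\varepsilon<1$ and $m=\lceil\varepsilon N\rceil$, Fatou's lemma gives
\begin{equation}\label{liminf}
\liminf_{N\to\infty}N^{-1/d}\W_m\ge\int_{\{H>\varepsilon\}}H^{1/d}\,\mathrm ds .
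\end{equation}
The right side tends to $W(\nu)$ as $\varepsilon\to0$. We also have, almost surely,
\begin{equation}\label{limsup}
\limsup_{N\to\infty}N^{-1/d}\W\le W(\nu).
\end{equation}
To see this, assume that $W(\nu)<\infty$. For $d=1$ it is the strong law of large numbers. For $d\ge2$, the maximal inequality for the reverse martingale $H_N(s)$ gives $\Pb(\sup_NH_N(s)>z)\le H(s)/z$. Hence $\Eb\sup_NH_N(s)^{1/d}\le2H(s)^{1/d}$. So $\sup_NH_N^{1/d}$ is almost surely integrable, and dominated convergence applies.

Now condition on the scales. The failure probabilities in Theorem~\ref{T:lower}, and in Theorem~\ref{T:upper} with $m=\lceil\varepsilon N\rceil$, are summable in $N$. By the Borel--Cantelli lemma, both conclusions hold for all large $N$. Theorem~\ref{T:lower} and \eqref{limsup} give the last inequality in \eqref{test}.

If $u$ is entire, let $p$ be its Taylor polynomial of degree $\lfloor cm^{1/d}\rfloor$. Then $\|p\|_*$ is bounded uniformly in $N$, and $N^{-1/d}\ln\|u-p\|_{C^2}\to-\infty$. Apply Theorem~\ref{T:upper} and \eqref{liminf}, and let $\varepsilon\to0$ along a sequence.
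\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:markov}]
The features are uniformly bounded on a fixed complex neighborhood of $Q$. Each is therefore within $Ce^{-c\ell}$, in $C^2(Q)$, of a polynomial of degree $\ell$. On the event of Theorem~\ref{T:lower}(1), every $g\in V_N$ has a polynomial $p$ of degree $\ell$ with
\[
\|g-p\|_{C^2}\le C\sqrt N\,e^{C\W-c\ell}\|g\|_{L^\infty(\Omega)} .
\]
For $\ell=\lceil C'\W\rceil$ with $C'$ large, this is at most $\|g\|_{L^\infty(\Omega)}$. The cone condition for $\Omega$ and Markov's inequality on segments give $\|\nabla p\|_{L^\infty(\Omega)}\le C\ell^2\|p\|_{L^\infty(\Omega)}$. The upper bound follows.

For the lower bound, let $p(x_1)$ be the Chebyshev polynomial of degree $\ell$, rescaled to the projection of $\overline\Omega$ onto the first axis. Then $\|p\|_{L^\infty(\Omega)}=1$, $\|\nabla p\|_{L^\infty(\Omega)}\ge\ell^2$, and $\|p\|_*\le e^{C\ell}$. Take $\ell=\lfloor c'N^{1/d}\rfloor$ with $c'$ small. Theorem~\ref{T:upper} with $m=N$ gives $g\in V_N$ with $\|g-p\|_{C^2}\le1$. Hence $\mathsf M_N\ge(\ell^2-1)/2$.
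\end{proof}

\section{Proofs for singular values and condition numbers}\label{App:D}

Let $\mathcal X$ be the set of $2N$ points in Assumption~\ref{A:colloc}.

\begin{lemma}\label{L:interp}
For $1\le k<2N$, there is a set $\mathcal Z\subset\mathcal X$ of $k+1$ points with the following property. For each $z\in\mathcal Z$ there is a polynomial $p_z$ with $\deg p_z\le Ck^{1/d}$, $\max_Q|p_z|\le C$, and $Lp_z(z')=\delta_{zz'}$ for all $z'\in\mathcal Z$.
\end{lemma}

\begin{proof}
Distances are in the sup norm. Put $h=\gamma N^{-1/d}$ and $\Delta=\gamma k^{-1/d}/3$. If $\Delta\le h$, then $\mathcal X$ is $\Delta$-separated. Otherwise a ball of radius $\Delta$ contains at most $(3\Delta/h)^d=N/k$ points of $\mathcal X$, so a maximal $\Delta$-separated subset has at least $2k$ points. In both cases there is a $\Delta$-separated set $\mathcal Z$ of $k+1$ points.

For odd $\ell$, the Chebyshev polynomial satisfies $|T_\ell(s)|\le\min\{1,\ell|s|\}$ on $[-1,1]$. So the polynomial
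\[
\chi(x)=\prod_{l=1}^d\Big(\frac{T_\ell(x_l/2)}{\ell x_l/2}\Big)^{2d}
\]
has $\chi(0)=1$ and $0\le\chi(x)\le\min\{1,(\ell|x|_\infty/2)^{-2d}\}$ on $[-2,2]^d$. By separation, the off-diagonal row sums of the symmetric matrix $(\chi(z-z'))_{z,z'\in\mathcal Z}$ are at most $C(\ell\Delta)^{-2d}$. This is at most $1/2$ for some odd $\ell\le Ck^{1/d}$. The inverse matrix then has absolute column sums at most $2$. Hence a combination $q_z$ of the translates $\chi(\cdot-z')$ satisfies $q_z(z')=\delta_{zz'}$ on $\mathcal Z$ and $|q_z|\le2$ on $Q$. Set
\[
p_z(x)=q_z(x)^3\,\frac{(x-z)^\top A(z)(x-z)}{2\|A(z)\|_{\mathrm F}^2}.
\]
At $z'\ne z$, all derivatives of $p_z$ of order at most two vanish. At $z$, its value and gradient vanish, and its Hessian is $A(z)/\|A(z)\|_{\mathrm F}^2$. Thus $Lp_z(z')=\delta_{zz'}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:cond}]
\emph{Lower bound for $\sigma_N$.} Put $\xi_j=(L\psi_j(z))_{z\in\mathcal X}/(C\sqrt N)$, with $C\ge1$ so large that $|\xi_j|\le1$. Let $E\subset\R^{\mathcal X}$ have dimension at most $k<2N$, and take $\mathcal Z$ from Lemma~\ref{L:interp}. There is a unit vector $y\perp E$ supported on $\mathcal Z$. Define
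\[
f(g)=\frac1{C'\sqrt{k+1}}\sum_{z\in\mathcal Z}y_z\,Lg(z),
\]
with $C'$ so large that $\|f\|\le1$. Then $|f(\psi_j)|\le C\sqrt N\dist(\xi_j,E)$. Some $z$ has $|y_z|\ge(k+1)^{-1/2}$, and so $|f(p_z)|\ge1/(C'(k+1))$. By \eqref{coef}, $f$ is $Ck^{1/d}$-nondegenerate. Lemma~\ref{L:smallball} gives \eqref{H} with $K=C$. Adding rows cannot decrease the smallest singular value, so Theorem~\ref{T:abstract} yields $\sigma_N\ge e^{-C\W}$.

\emph{Upper bound for $\sigma_N$.} Split the features by the parity of their index. For $s\le\lambda_m$, each half has counting function at least $\lfloor\Nc(s)/2\rfloor\ge\Nc(s)/3$. So its potential, truncated at $\lfloor m/2\rfloor$, is at least $\W_m/3$. By Theorem~\ref{T:upper}, with probability at least $1-Ce^{-cm}$, the two halves span functions $g$ and $g'$ that are within $e^{-c\W_m}\le1/2$ of the constant $1$ in $C^2(Q)$. The coefficient vector $\mathbf c$ of $g-g'$ satisfies $|\mathbf c|\ge1/(2\sqrt N)$ and $|\Psi\mathbf c|\le C\sqrt n\,e^{-c\W_m}$. Since $\W_m\ge N^{1/d}$, the factor $C\sqrt N$ is absorbed by decreasing $c$.

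\emph{The condition number.} The entries of $\Psi$ are bounded, so $\sigma_1\le C\sqrt{nN}$. For a lower bound, apply \eqref{H} with $j=N$, $E=\{0\}$, $k=1$ and $t=N^{1/(2d)}$. With probability at least $1-e^{-t}$,
\[
\ln\sigma_1\ge-C(\ln N+\lambda_N+N^{1/(2d)})\ge-CN^{-1/(2d)}\W_m,
\]
by \eqref{Wfacts}. Both bounds on $\ln\kappa(\Psi)$ follow. For i.i.d.\ scales, take $m=\lceil\varepsilon N\rceil$ and use the Borel--Cantelli lemma with \eqref{liminf} and \eqref{limsup}, as in the proof of Theorem~\ref{T:test}.
\end{proof}

\end{document}
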